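# What overidentification tests can detect with weak instruments and heteroskedasticity: minimax rates in the Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-rejection by an overidentification test is routinely read as support for the instruments. We ask how much support the data can give when instruments may be weak and errors heteroskedastic. We work in the Gaussian reduced form with known covariance matrix, which is the weak-instrument limit of the linear IV model. Invalidity is measured by $\delta^2$, the population minimum of the continuously updated GMM criterion. With $k_z$ instruments and $k_x$ endogenous regressors, we prove that the sample minimum, less $k_z$, estimates $\delta^2$ with mean absolute error at most an absolute constant times
$$\sqrt{k_zk_x}+\delta\sqrt{k_x\log(ek_z/k_x)},$$
for every positive definite covariance matrix and every instrument strength. Whenever this order is below the trivial bound $\delta^2$, no procedure improves on it in the worst case. The logarithm is absent under homoskedasticity. It follows that the smallest $\delta^2$ which a valid test can be guaranteed to detect, for all covariance matrices, has order $\sqrt{k_zk_x}$. We also obtain computable upper confidence bounds for $\delta$. The Hansen ($J$) and Kleibergen–Paap ($KP$) tests carry no such guarantee. With one endogenous regressor, there are increasingly heteroskedastic designs in which $\delta\to\infty$ while both statistics converge to their textbook null distribution.

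## 1 Introduction

Instrumental variables (IV) estimates rely on instrument exogeneity, and the evidence offered for it is usually that an overidentification test did not reject. With strong instruments this evidence has a precise meaning. The $J$-statistic (Hansen, 1982) is approximately noncentral $\chi^2(k_z-k_x)$, with noncentrality $\delta^2$ measuring the testable part of the violation. A small statistic therefore rules out a large $\delta^2$.

Lane and Windmeijer (2025) study overidentification tests with weak instruments and heteroskedasticity. On the basis of simulated size they recommend the $KP$-test (Kleibergen and Paap, 2006). Since $KP$ rarely rejects in their consumption data, they conclude that invalid instruments are unlikely to explain the spread of estimates of the elasticity of intertemporal substitution (EIS). Such a conclusion requires that the test would have rejected had the violation been large.

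In this paper we determine what any procedure can guarantee in this respect. Our setting is the Gaussian reduced form with known covariance matrix $\Sigma$. We place no restriction on instrument strength, on the eigenvalues or structure of $\Sigma$, or on the dimensions beyond $k_z>k_x\ge1$. Let $CU$ be the minimised continuously updated criterion of Hansen, Heaton and Yaron (1996). The table gives the order of the error with which $\delta^2$ can be learned, when that error is smaller than $\delta^2$.

| Setting | Error in $\delta^2$ |
|---|---|
| Strong instruments (standard deviation of $J$) | $\sqrt{k_z-k_x}+\delta$ |
| Any strength, homoskedasticity | $\sqrt{k_zk_x}+\delta\sqrt{k_x}$ |
| Any strength, worst-case $\Sigma$ | $\sqrt{k_zk_x}+\delta\sqrt{k_x\log(ek_z/k_x)}$ |

The last two rows are minimax rates up to absolute constants, and $CU-k_z$ attains both. The worst case already occurs under conditional heteroskedasticity, so autocorrelation and clustering cost at most a further constant factor. For detection alone, even heteroskedasticity costs only a constant factor if $CU$ is used. If $J$ or $KP$ is used, it can reduce power to the nominal level.

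Earlier work with weak instruments mainly concerns the null distribution. Guggenberger, Kleibergen, Mavroeidis and Chen (2012) establish size control for the smallest-root statistic under homoskedasticity. Guggenberger, Kleibergen and Mavroeidis (2024) and Hoekstra and Windmeijer (2026) study sharper critical values for Kronecker covariances. Andrews and Mikusheva (2016) and Andrews (2017) give valid tests for general covariances. The many-instrument tests of Newey and Windmeijer (2009) and Chao et al. (2014) require growing identification strength and regularity conditions on the variances. Armstrong and Kolesár (2021) use the $J$-statistic to bound misspecification under strong identification.

We know of no earlier sharp bound under misspecification that is uniform in $\Sigma$. The triangle inequality gives a uniform bound, but it guarantees detection only when $\delta^2$ has order $k_zk_x$. The difficulty in doing better is that the weighting matrix can vary arbitrarily fast with the coefficient, so arguments based on derivatives depend on the condition number of $\Sigma$. We count dimensions of spaces of polynomials instead, and these counts do not involve $\Sigma$. Moreira, Newey and Sharifvaghefi (2026) use the algebraic form of the same criterion to compute its global minimum.

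Section 2 presents the model and test statistics. Section 3 gives the upper and lower bounds and their consequences for testing. Section 4 treats the $J$- and $KP$-tests, and Section 5 concludes. Proofs are in the Appendix.

## 2 Linear IV model and test statistics

Let $y=X\beta+u$ and $X=Z\Pi+V$, and write the reduced form as $W=[y\ \ X]=Z\bar\Pi+\bar V$. We abbreviate $k=k_z$, $m=k_x$ and $p=m+1$. Valid instruments imply $\operatorname{rank}(\bar\Pi)\le m$. We leave $\bar\Pi$ unrestricted and consider the $k\times p$ matrix $R=(Z'Z)^{-1/2}Z'W$.

**Assumption 2.1.** *$k>m\ge1$ and $\operatorname{vec}(R)\sim N(\operatorname{vec}(\Theta),\Sigma)$, where $\Theta\in\mathbb R^{k\times p}$ is unknown and $\Sigma$ is known and positive definite.*

The assumption holds exactly with fixed instruments and normal errors of known covariance. For fixed dimensions it holds in the limit when $\bar\Pi$ is local to zero at rate $n^{-1/2}$, as in Staiger and Stock (1997) and Lane and Windmeijer (2025).

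Homoskedasticity corresponds to $\Sigma=I$, after a linear transformation of the columns of $W$. We call $\Sigma$ *group-heteroskedastic* if the rows of $R$ are independent, with arbitrary positive definite covariance matrices. This is the case when the instruments are indicators of $k$ groups and the error covariance depends on the group.

Throughout, $c$ and $C$ are positive absolute constants that may change between lines. Subscripts indicate any further dependence.

### 2.1 Test statistics

For $b\in\mathbb R^p\setminus\{0\}$, let $\Omega(b)=(b'\otimes I_k)\Sigma(b\otimes I_k)$ be the variance of $Rb$. Define
$$CU=\min_{b\ne0}\,(Rb)'\Omega(b)^{-1}Rb,\qquad \delta^2=\min_{b\neq0}\,(\Theta b)'\Omega(b)^{-1}\Theta b. \tag{2.1}$$
Taking $b=(1,-\beta')'$ shows that $\delta^2$ is the infimum over $\beta$ of the standardised violation of the moment conditions. With strong instruments it is, to first order, the noncentrality of $J$.

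When $m=1$, the weak-instrument limits of $J$ and $KP$ both have the form
$$S=\min_{t\in\mathbb R}\big\|\Omega(\hat b)^{-1/2}R(\hat b-t\hat a)\big\|^2,\qquad \hat b=(1,-\hat\beta)'. \tag{2.2}$$
This is the robust score statistic of Lane and Windmeijer (2025), written as a generalised least squares residual, with $R\hat a$ proportional to the first-stage fit. For $J$, $\hat\beta$ minimises $\|R\hat b\|^2$ and $\hat a=(0,1)'$. For $KP$, $\hat\beta$ minimises $\|R\hat b\|^2/\hat b'\Sigma_{\bar V}\hat b$ and $\hat a\ne0$ satisfies $\hat a'\Sigma_{\bar V}\hat b=0$. Here $\Sigma_{\bar V}$ is the unconditional covariance of the reduced-form errors.

### 2.2 Relation to rank tests

$CU$ is the robust rank statistic of Cragg and Donald (1997). It is the squared Mahalanobis distance from $R$ to the matrices of rank at most $m$, and $\delta^2$ is the same squared distance for $\Theta$. The overidentification null is therefore $\mathbb H_0:\delta=0$.

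This representation also shows the effect of estimating $\Sigma$. If $\|\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}-I\|\le\eta$, the feasible statistic lies between $(1-\eta)CU$ and $(1+\eta)CU$.

Write $\Sigma^{-1/2}\operatorname{vec}(R)=\nu+g$ with $g\sim N(0,I_{kp})$. Let $P_b$ be the orthogonal projection on the column space of $M(b)=\Sigma^{1/2}(b\otimes I_k)$. Then $P_b$ has rank $k$, $\Omega(b)=M(b)'M(b)$, and
$$CU=\min_b\|P_b(\nu+g)\|^2,\qquad \delta=\min_b\|P_b\nu\|. \tag{2.3}$$

## 3 Invalid weak instruments under heteroskedasticity

By (2.3), the sampling error of the criterion has a part that is linear in $g$ and a part that is quadratic in $g$. With weak instruments the minimiser can be anywhere, so both parts must be controlled for all $b$ at once. With the convention $0/0=0$, put
$$T=\sup_b\frac{|g'P_b\nu|}{\|P_b\nu\|},\qquad U=\sup_b\Big|\|P_bg\|^2-k\Big|,\qquad L=m\log(ek/m).$$
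Note that $m\le L\le2\sqrt{km}$.

**Lemma 3.1.** *Let Assumption 2.1 hold. For every integer $s\geq1$,*
$$\mathbb E[T^{2s}]\le2^ss!\,H(s),\qquad H(s)=2^m\binom{2k+m}{m}\binom{s+m}{m}.$$
*In particular, $\mathbb E[T^2]\le CL$.*

The proof uses tensor powers, in the spirit of Barvinok (2002). The next lemma bounds the size of the family of projections.

**Lemma 3.2.** *Let Assumption 2.1 hold, and let $q\ge4$ be an integer with $8q^2m\le k$. There is a set $\mathcal N$ of at most $(7q)^{2m}$ non-zero vectors such that, for every $b\neq 0$, some $a\in\mathcal N$ satisfies $\|P_b-P_a\|_F\le2\sqrt{k/q}$.*

The bound on $|\mathcal N|$ involves neither $\Sigma$ nor $k$. It is a matrix analogue of the packing bound of Haussler (1995), and its proof adapts the trace argument of Welch (1974).

**Lemma 3.3.** *Let Assumption 2.1 hold. Then $\mathbb E[U]\le C\sqrt{km}$. For every $t>0$, with probability at least $1-e^{-t^2/2}$,*
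$$\sqrt k-C\sqrt m-t\ \le\ \|\Omega(b)^{-1/2}(R-\Theta)b\|\ \le\ \sqrt k+C\sqrt m+t\quad\text{for all }b\ne0.$$

For $\Sigma=I$ this is, up to the constant, the classical bound on the extreme singular values of a standard Gaussian matrix (Davidson and Szarek, 2001). Lemma 3.3 shows that the bound survives arbitrary correlation among the entries, once each linear combination of the columns is standardised by its own covariance.

We can now state the main result. Let
$$\rho(\delta)=\sqrt{km}+\delta\sqrt L .$$

**Theorem 3.4.** *Let Assumption 2.1 hold.*

*(a) For every $\Sigma$ and $\Theta$, $\ \mathbb E|CU-k-\delta^2|\le C\rho(\delta)$.*

*(b) For every $k>m\geq1$ and $d>0$ there is a group-heteroskedastic $\Sigma$ such that every estimator $\hat\Delta$ satisfies*
$$\sup_{\Theta:\ \delta\le d}\mathbb E|\hat\Delta-\delta^2|\ \ge\ c\min\{d^2,\rho(d)\}.$$

*(c) For $\Sigma=I$, the inequalities in (a) and (b) hold with $L$ replaced by $m$.*

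The estimator $\hat\Delta=0$ has error at most $d^2$ on $\{\delta\le d\}$. The worst-case minimax risk on this set is therefore of exact order $\min\{d^2,\rho(d)\}$, for all $k$, $m$ and $d$. Part (c) shows that the logarithm is the price of heteroskedasticity. It arises because heteroskedasticity can give the population criterion about $(k/m)^{m/2}$ distinct global minima, subject to largely different sampling errors.

### 3.1 Overidentification testing

**Corollary 3.5.** *Let Assumption 2.1 hold and fix $\alpha,\gamma\in(0,1)$.*

*(a) For every $\Sigma$, the test that rejects when $CU>\chi^2_{1-\alpha}(k)$ has level $\alpha$. Its power is at least $1-\gamma$ whenever $\delta^2\ge C_{\alpha,\gamma}\sqrt{km}$.*

*(b) For $\Sigma=I$, every level-$\alpha$ test has power at most $\alpha+\gamma$ at some $\Theta$ with $\delta^2\ge c_\gamma\sqrt{km}$.*

The level of the test in (a) is well known (Stock and Wright, 2000). The new parts are its power guarantee and the fact that no test has a guarantee of smaller order. With one overidentifying restriction, for example, the detectable $\delta^2$ has order one under strong instruments and order $k_x$ under instruments of unknown strength.

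A researcher who wishes to argue that the restrictions approximately hold needs an upper confidence bound for $\delta$. Let $q_\alpha$ be the $\alpha$-quantile of $CU$ at $\Theta=0$, which can be simulated from $\Sigma$. Define
$$t_\alpha^2=\min_{s\ge1}\{2^ss!\,H(s)/\alpha\}^{1/s},\qquad \bar\delta=t_\alpha+\sqrt{(t_\alpha^2+CU-q_\alpha)_+}.$$

**Corollary 3.6.** *Let Assumption 2.1 hold. For every $\Sigma$ and $\Theta$:*

*(a) For $\alpha\in(0,1/2)$, $\ \mathbb P(\delta\le\bar\delta)\ge1-2\alpha$ and $\mathbb E[(\bar\delta^2-\delta^2)_+]\le C_\alpha\rho(\delta)$.*

*(b) If $m=1$, then for every $t>0$,*
$$\mathbb P\big(\delta>\sqrt{CU}+t\big)\le1-\Phi(t)+k\,e^{-t^2/2}.$$

Part (a) has the rate of Theorem 3.4, while part (b) is better suited to few instruments. With one endogenous regressor, $\sqrt{CU}+2.74$ is a 95% upper bound for $\delta$ when $k_z=2$. The corresponding bound for $k_z=4$ is $\sqrt{CU}+2.98$.

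## 4 Power of the $J$- and $KP$-tests

The $J$- and $KP$-tests evaluate the weighting matrix at an estimate that ignores heteroskedasticity. This rules out any guarantee like Corollary 3.5(a).

Let $m=1$, $k\ge2$ and $D\ge2$. The instruments are indicators of $k$ groups, and the first group has probability $1/(D^3-1)$. The reduced-form errors have covariance $\operatorname{diag}(1,D^3)$ in the first group and $I_2$ in the others, so $\Sigma_{\bar V}=\operatorname{diag}(1,2)$. Set $\Theta_{11}=\Theta_{22}=D$ and all other entries of $\Theta$ to zero. With $\beta=0$, the second instrument is valid and relevant. The first has no first stage and enters the outcome equation directly.

**Theorem 4.1.** *In the weak-instrument limit of this design, $\delta^2\ge D^2/(1+D^{3/2})$. As $D\to\infty$, we therefore have $\delta\to\infty$, but*
$$J\overset d\to\chi^2(k-1),\qquad KP\overset d\to\chi^2(k-1).$$

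Both tests thus reject at the nominal rate in the limit, while the test of Corollary 3.5 rejects with probability tending to one. Moreira, Ridder and Sharifvaghefi (2026) document power failures under non-Kronecker covariances for tests on $\beta$. Theorem 4.1 shows a failure of this kind for tests of the model itself.

The design is extreme, and we do not claim that consumption data resemble it. It does show that a $KP$ rejection frequency near 5% cannot by itself establish that violations are small. The two EIS applications of Lane and Windmeijer (2025) have $k_x=1$ and $k_z\in\{2,4\}$, so Corollary 3.6(b) supplies a bound for this purpose.

Even a small $\delta$ only says that some coefficient nearly satisfies the moment conditions. Setting the first entry of $b$ to zero in (2.1) shows that $\delta^2$ never exceeds the population underidentification statistic (see Kleibergen and Zhan, 2025). Very weak instruments therefore have a small $\delta$ however invalid they are.

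## 5 Conclusion

In the Gaussian reduced form, we have found the minimax rates for detecting and measuring violations of the overidentifying restrictions, uniformly over instrument strength and covariance matrices. The continuously updated statistic attains them. The $J$- and $KP$-tests have no power guarantee that is uniform in the covariance matrix. When a non-rejection is offered as evidence for a model, we therefore suggest reporting $CU$ together with an upper confidence bound for $\delta$.

We have not optimised the absolute constants. Nor have we proved the rates for non-Gaussian errors with an estimated covariance matrix when the dimensions grow with the sample size.

# Appendix

## A Proofs for Section 3: upper bounds

We use two published results on complex projective varieties.

* **Bihomogeneous Bézout bound** (Morgan and Sommese, 1987). A system of $m+N$ equations on $\mathbb{CP}^m\times\mathbb{CP}^N$ with bidegrees $(d_i,e_i)$ has at most as many isolated solutions as the coefficient of $x^my^N$ in $\prod_i(d_ix+e_iy)$.
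* **Hilbert function bound** (Chardin, 1989). Let $\mathcal V$ be an irreducible projective variety of dimension $m$. The forms of degree $s$, modulo those vanishing on $\mathcal V$, form a space of dimension at most $\deg(\mathcal V)\binom{s+m}{m}$.

**Proof of Lemma 3.1.** For $Y\subset\mathbb R^{kp}$, let
$$T_Y=\sup_{y\in Y}\frac{|y'g|}{\|y\|},\qquad H_Y(s)=\dim\operatorname{span}\{y^{\otimes s}:y\in Y\}.$$

*Step 1: moments.* Let $\zeta=g+\mathrm i\tilde g$, where $\tilde g$ is an independent copy of $g$. Let $F_1,\dots,F_{H_Y(s)}$ be an orthonormal basis of the span. Each $F_j$ is a symmetric tensor, so Wick's formula gives $\mathbb E|\langle F_j,\zeta^{\otimes s}\rangle|^2=2^ss!$. Since $|y'g|\le|y'\zeta|$, the Cauchy–Schwarz inequality gives $T_Y^{2s}\le\sum_j|\langle F_j,\zeta^{\otimes s}\rangle|^2$. Hence
$$\mathbb E[T_Y^{2s}]\le2^ss!\,H_Y(s),\qquad \mathbb E[T_Y^2]\le2s\,H_Y(s)^{1/s}. \tag{A.1}$$

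*Step 2: dimensions.* Call $Y$ *elementary* if
$$Y=\{z_0+B_1P_bz_1+B_2P_bz_2:\ b\ne0\}$$
for fixed vectors $z_i$ and matrices $B_i$. We show that $H_Y(s)\le H(s)$ for every elementary $Y$.

Take $b\in\mathbb{CP}^m$ and $(v_0,v_1,v_2)\in\mathbb{CP}^{2k}$, with $v_0\in\mathbb C$ and $v_1,v_2\in\mathbb C^k$. Consider the $2k$ equations of bidegree $(2,1)$
$$\Omega(b)v_i=b_1v_0M(b)'z_i,\qquad i=1,2, \tag{A.2}$$
where primes denote transposition without conjugation. On the open set $O=\{b_1v_0\det\Omega(b)\ne0\}$, their solution set is the graph of a rational function of $b$. Its Zariski closure $\mathcal V$ is therefore irreducible of dimension $m$.

Embed $\mathcal V$ by the Segre map, under which linear forms are the forms of bidegree $(1,1)$. A generic set of $m$ such forms cuts $\mathcal V$ in $\deg(\mathcal V)$ distinct points, all in $O$. These points are isolated solutions of (A.2) together with the $m$ added equations. By the Bézout bound, $\deg(\mathcal V)$ is at most the coefficient of $x^my^{2k}$ in $(2x+y)^{2k}(x+y)^m$. That coefficient is at most $2^m\binom{2k+m}m$.

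For real $b$ with $b_1=1$, and $v_0=1$, (A.2) gives $P_bz_i=M(b)v_i$. The corresponding point of $Y$ is
$$b_1v_0z_0+B_1M(b)v_1+B_2M(b)v_2,$$
whose coordinates have bidegree $(1,1)$. By continuity, the points with $b_1=0$ do not enlarge the span. Now $H_Y(s)$ is the dimension of the space of degree-$s$ forms restricted to $Y$. It is therefore at most the corresponding dimension for $\mathcal V$, and Chardin's bound gives $H_Y(s)\le H(s)$. Applying (A.1) to $Y=\{P_b\nu\}$ proves the first claim.

*Step 3: unions.* If $Y$ is contained in a union of $K$ elementary sets, then $H_Y(s)\le KH(s)$. Choose $s=m+\lceil\log\{K2^m\binom{2k+m}m\}\rceil$. Then $s\le C(L+\log K)$. Also $H_Y(s)^{1/s}\le4e$, because $\binom{s+m}m\le4^s$. By (A.1),
$$\mathbb E[T_Y^2]\le C(L+\log K). \tag{A.3}$$
The case $K=1$ is the second claim. If instead $Y$ has at most $K$ points, then $H_Y(s)\le K$, and (A.1) with $s=\lceil\log(2K)\rceil$ gives
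$$\mathbb E[T_Y^2]\le C\log(2K). \tag{A.4}$$
∎

**Proof of Lemma 3.2.** Suppose that $K$ of the projections $P_b$ are pairwise more than $2\sqrt{k/q}$ apart in Frobenius norm. It suffices to show that $K\le(7q)^{2m}$, since a maximal separated set is then the required $\mathcal N$. Put
$$s=8q^2m\le k,\qquad B=\binom{s+m}m,\qquad N=\binom{s+k-1}s .$$

For each of the $K$ projections, let $E_i$ be the orthogonal projection on the symmetric $s$-th tensor power of its range. This space has dimension $N$ and is spanned by tensors $(M(b)v)^{\otimes s}$, $v\in\mathbb R^k$. The map $(b,v)\mapsto(M(b)v)^{\otimes s}$ is a polynomial, homogeneous of degree $s$ in each argument. There are $BN$ monomials of this type, so all its values lie in one space of dimension at most $BN$. Thus $E=\sum_iE_i$ has rank at most $BN$, and
$$K^2N^2=(\operatorname{tr}E)^2\le BN\operatorname{tr}(E^2). \tag{A.5}$$

Let $P$ and $\tilde P$ be two of the projections, with indices $i\ne i'$. Let $\lambda\in[0,1]^k$ contain the eigenvalues of $P\tilde PP$ on the range of $P$. Then $\operatorname{tr}(E_iE_{i'})=h_s(\lambda)$, the sum of all monomials of degree $s$ in $\lambda$. With $j=\lceil k/q\rceil\le 2k/q$,
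$$\sum_l\lambda_l=k-\tfrac12\|P-\tilde P\|_F^2\le k-j .$$

We have $h_s(\lambda)=\mathbb E(\sum_l\lambda_l\xi_l)^s/s!$ for independent standard exponential $\xi_l$. So $h_s$ is convex and increasing on $[0,1]^k$. Its maximum subject to $\sum_l\lambda_l\le k-j$ is therefore attained at a vector with $k-j$ ones and $j$ zeros. It follows that
$$\frac{\operatorname{tr}(E_iE_{i'})}N\le\frac{\binom{s+k-j-1}s}{\binom{s+k-1}s}=\prod_{l=1}^j\frac{k-l}{s+k-l}\le(1+s/k)^{-j}\le2^{-sj/k}\le2^{-8qm}.$$
Substituting in (A.5) gives $K\le B(1+K2^{-8qm})$. Finally,
$$2B\le2(9eq^2)^m\le(7q)^{2m}\le2^{8qm}.$$
Hence $K\le B+K/2$, and so $K\le2B\le(7q)^{2m}$. ∎

**Proof of Lemma 3.3.** *Step 1: quadratic forms.* This step follows the self-bounding argument of Krahmer, Mendelson and Rauhut (2014). Let $\mathcal A$ be a set of symmetric matrices with operator norm at most $1$ and Frobenius norm at most $r$. Suppose that, for every $z$, $\mathbb E[T_Y^2]\le w^2$ for both $Y=\{Az:A\in\mathcal A\}$ and $Y=\{A^2z:A\in\mathcal A\}$. We claim that
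$$\mathbb E\sup_{A\in\mathcal A}|g'Ag-\operatorname{tr}A|\le2w(r+2w). \tag{A.6}$$

By Jensen's inequality, the left side is at most
$$\mathbb E\sup|g'Ag-\tilde g'A\tilde g|=\mathbb E\sup|(g-\tilde g)'A(g+\tilde g)|=2\,\mathbb E\sup|\tilde g'Ag|\le2w\,\mathbb E\sup\|Ag\|,$$
where the last step conditions on $g$. Put $x^2=\mathbb E\sup\|Ag\|^2$. The same argument applied to $A^2$, together with $\|A^2g\|\le\|Ag\|$, gives $x^2\le r^2+2wx$. So $x\le r+2w$, which proves (A.6).

*Step 2: chaining.* Let $I$ be the largest positive integer with $8\cdot16^Im\le k$, or $I=0$ if there is none. Put $r_i=2^{1-i}\sqrt k$. Let $\mathcal N_0$ consist of one vector, which covers the family of projections at radius $r_0$. For $1\le i\le I$, let $\mathcal N_i$ be the set in Lemma 3.2 with $q=4^i$. It covers at radius $r_i$, and $\log|\mathcal N_i|\le Cmi$.

Link each $b$ to a nearest point of $\mathcal N_I$, and each point of $\mathcal N_i$ to a nearest point of $\mathcal N_{i-1}$. Differences of rank-$k$ projections have trace zero and operator norm at most one, so (A.6) applies to each set of links. There are three contributions to $\mathbb E[U]$.

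* The point of $\mathcal N_0$ contributes $\mathbb E|\chi^2(k)-k|\le\sqrt{2k}$.
* There are $|\mathcal N_i|$ links from $\mathcal N_i$ to $\mathcal N_{i-1}$. By (A.4) and (A.6) they contribute at most $C\sqrt{mi}\,(r_{i-1}+\sqrt{mi})$. The sum over $i$ is at most $C(\sqrt{km}+mI^2)$. This is at most $C\sqrt{km}$, because $I\le\log(ek/m)$.
* The last links are $A=P_b-P_a$, with $a\in\mathcal N_I$ and $\|A\|_F\le r_I$. For fixed $a$ and $z$, the vectors
$$Az=P_bz-P_az,\qquad A^2z=P_az+(I_{kp}-P_a)P_bz-P_b(P_az)$$
range over subsets of elementary sets. By (A.3) we may take $w^2=C(L+mI)\le C\sqrt{km}$. The choice of $I$ gives $128\cdot16^Im>k$, so $r_I^2\le C\sqrt{km}$. By (A.6) these links contribute at most $C\sqrt{km}$.

This proves $\mathbb E[U]\le C\sqrt{km}$. The variable $\sup_b|\,\|P_bg\|-\sqrt k\,|$ is at most $U/\sqrt k$ and is a 1-Lipschitz function of $g$. Gaussian concentration gives the second claim, since $\|P_bg\|=\|\Omega(b)^{-1/2}(R-\Theta)b\|$. ∎

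**Proof of Theorem 3.4(a) and the upper bound in (c).** For any $b$, put $x=\|P_b\nu\|\ge\delta$. Then
$$\big|\,\|P_b(\nu+g)\|^2-k-x^2\big|\le U+2xT .$$
At a population minimiser this gives $CU\le k+\delta^2+2\delta T+U$. In the other direction, $x^2-2xT\ge\delta^2-2\delta T-T^2$ for all $x\ge\delta$. Hence
$$|CU-k-\delta^2|\le U+2\delta T+T^2 .$$
Part (a) follows from Lemmas 3.1 and 3.3 and $L\le2\sqrt{km}$.

If $\Sigma=I$, then $P_b\nu$ is proportional to $b\otimes\Theta b$, which is quadratic in $b$. So $H_Y(s)\le\binom{2s+m}m$ for $Y=\{P_b\nu\}$, and (A.1) with $s=m$ gives $\mathbb E[T^2]\le16m$. ∎

**Proof of Corollary 3.5(a).** If $\Theta b=0$ for some $b\neq0$, then $CU\le\|P_bg\|^2\sim\chi^2(k)$, which gives the level. By Chebyshev's inequality the critical value is at most $k+\sqrt{2k/\alpha}$. Let $\delta^2=K\sqrt{km}$ with $K>\sqrt{2/\alpha}$. Theorem 3.4(a) and Markov's inequality bound the acceptance probability by
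$$\frac{C(1+\sqrt{2K})}{K-\sqrt{2/\alpha}},$$
which tends to zero as $K\to\infty$. ∎

**Proof of Corollary 3.6.** (a) Lemma 3.1 and Markov's inequality give $\mathbb P(T>t_\alpha)\le\alpha$. Also $\mathbb P(\min_b\|P_bg\|^2<q_\alpha)\le\alpha$. Outside these two events, let $x=\|P_b\nu\|$ at the sample minimiser $b$. Then $CU\ge x^2-2t_\alpha x+q_\alpha$, so $\delta\le x\le\bar\delta$.

The choice of $s$ that led to (A.3) gives $t_\alpha^2\le C_\alpha L$. Lemma 3.3 and Markov's inequality give $(k-q_\alpha)_+\le C\sqrt{km}/\alpha$. Put $F=t_\alpha^2+|CU-k-\delta^2|+(k-q_\alpha)_+$. Then $\bar\delta\le t_\alpha+\sqrt{\delta^2+F}$, and so
$$\bar\delta^2-\delta^2\le2t_\alpha^2+2F+2t_\alpha\delta .$$
The right side is non-negative and has expectation at most $C_\alpha\rho(\delta)$.

(b) We may assume $\delta>0$. For $b=(\cos\varphi,\sin\varphi)'$ with $\varphi\in[0,\pi]$, the unit vectors $u(\varphi)=P_b\nu/\|P_b\nu\|$ form a smooth closed curve. Let $\Lambda$ be its length. Since $\|P_b(\nu+g)\|\ge\|P_b\nu\|+u(\varphi)'g$, we have
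$$\delta-\sqrt{CU}\le\sup_\varphi\{-u(\varphi)'g\}.$$
By the upcrossing bound of Davies (1977), this supremum exceeds $t$ with probability at most $1-\Phi(t)+\Lambda e^{-t^2/2}/(2\pi)$.

By Crofton's formula, $\Lambda/\pi$ is the expected number of zeros of $u(\varphi)'g$ on $[0,\pi)$. These are the zeros of $g'M(b)\operatorname{adj}\{\Omega(b)\}M(b)'\nu$, which is almost surely a non-zero form of degree $2k$ in $b$. Hence $\Lambda\le2\pi k$. ∎

## B Proofs for Section 3: lower bounds

Fix $\gamma\in(0,1)$ and $d>0$. We say that a gap $\Delta$ is *hidden* for $\Sigma$ if there are priors $\pi_0,\pi_1$ on $\{\Theta:\delta\le d\}$ such that:

* for some $x$, $\delta^2\le x$ under $\pi_0$ and $\delta^2\ge x+\Delta$ under $\pi_1$;
* the two marginal laws of $R$ are within $\gamma$ in total variation.

**Lemma B.1.** *The following gaps are hidden:*

*(i) $c_\gamma\min\{d^2,d\sqrt m\}$, for $\Sigma=I$;*

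*(ii) $c_\gamma\min\{d^2,\sqrt{km}\}$, for $\Sigma=I$, with $\delta=0$ under $\pi_0$;*

*(iii) $c_\gamma\min\{d^2,d\sqrt L\}$, for some group-heteroskedastic $\Sigma$.*

Parts (i) and (ii) use familiar rank-one perturbations (Montanari, Reichman and Zeitouni, 2015; Onatski, Moreira and Hallin, 2013). Part (iii) requires a new construction.

**Proof.** Let $\epsilon>0$ be small, depending only on $\gamma$. Total variation is at most half the square root of the $\chi^2$ divergence. If a Gaussian mean is shifted by a random vector, the divergence from the unshifted law is $\mathbb Ee^{\Xi}-1$. Here $\Xi$ is the Mahalanobis inner product of two independent shifts. We also use that, for $v,\tilde v$ independent and uniform on $\{\pm p^{-1/2}\}^p$, sub-Gaussianity gives
$$\mathbb E\exp\{\epsilon^2p(v'\tilde v)^2\}\le(1-2\epsilon^2)^{-1/2}. \tag{B.1}$$

*(i)* Put $\tau=\min\{d,\epsilon\sqrt p\}$. Let the top $p\times p$ block of $\Theta$ be $dI_p$ under $\pi_1$ and $dI_p-\tau vv'$ under $\pi_0$. Set the other rows to zero. Then $\delta$ equals $d$ and $d-\tau$ respectively, so the gap is at least $d\tau$. Here $\Xi=\tau^2(v'\tilde v)^2$, and (B.1) makes the divergence small.

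*(ii)* Let $K$ be large, depending only on $\gamma$. If $k\le Kp$, use (i) with $d$ replaced by $\min\{d,\epsilon\sqrt p\}$. Then $\delta=0$ under $\pi_0$, and the gap is $\min\{d^2,\epsilon^2p\}$, as required.

If $k>Kp$, let $G$ be a $k\times p$ standard Gaussian matrix and put $\omega=\min\{d^2/4,\epsilon\sqrt{kp}\}/k$. Take $\Theta=\sqrt\omega\,G$ under $\pi_1$ and $\Theta=\sqrt\omega\,G(I_p-vv')$ under $\pi_0$, so that $\delta=0$ under $\pi_0$.

Given $v$, the rows of $R/\sqrt{1+\omega}$ are independent. They are $N(0,I_p)$ under $\pi_1$ and $N(0,I_p-\eta vv')$ under $\pi_0$, where $\eta=\omega/(1+\omega)$. One plus the divergence equals
$$\mathbb E\{1-\eta^2(v'\tilde v)^2\}^{-k/2}\le\mathbb E\exp\{k\eta^2(v'\tilde v)^2\}.$$
Since $k\eta^2\le\epsilon^2p$, (B.1) applies.

All singular values of $G$ are within $\sqrt p+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). For large $K$, therefore, $\omega k/4\le\delta^2\le4\omega k\le d^2$ with $\pi_1$-probability at least $1-\gamma/2$. Conditioning $\pi_1$ on this event changes the law of $R$ by at most $\gamma/2$ in total variation, and (ii) follows.

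*(iii)* If $k<4p$, then $L\le Cm$ and (i) suffices. Otherwise put $h=\lfloor p/2\rfloor$ and $\ell=\lfloor k/p\rfloor\ge4$, so that $h\log\ell\ge cL$.

*The design.* Write $\theta_i=(b_{2i-1},b_{2i})'$ for $i\le h$, and $\bar b=\|b\|^2/h$. For $0\le j<\ell$, let $e_j=(\cos(\pi j/\ell),\sin(\pi j/\ell))'$, and let $f_j$ be a unit vector orthogonal to $e_j$.

With independent rows of means $\Theta_r$ and covariances $\Sigma_r$, the population criterion is $\sum_r(\Theta_r'b)^2/b'\Sigma_rb$. Choose the rows so that it equals $a^2Q(b)$, where $a>0$ and
$$Q(b)=\sum_{i=1}^h\sum_{j=0}^{\ell-1}\frac{(e_j'\theta_i)^2}{\ell^2(f_j'\theta_i)^2+\bar b}+\sum_{i=1}^h\frac{\|\theta_1\|^2}{\|\theta_i\|^2+\bar b/256}+\frac{\|b\|^2}{\|\theta_1\|^2+\bar b/256}.$$
In particular, row $(i,j)$ has $\Theta_r'b=a\,e_j'\theta_i$. The three terms use $h\ell+2h+p\le k$ rows, and every denominator is a positive definite quadratic form. Give any remaining rows mean zero and covariance $I_p$. The function $Q$ is positive, and it is unchanged when any one $\theta_i$ is rotated by a multiple of $\pi/\ell$.

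*The minimisers.* Evaluate $Q$ at $\theta_1=\dots=\theta_h=e_0$, with any remaining coordinate zero. Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$, each inner sum is at most $1+2\sum_{j\ge1}(2j)^{-2}\le2$. So $\min Q\le4h$.

Let $b^*$ be a minimiser, scaled so that $\|b^*\|^2=h$. The last term of $Q$ gives $\|\theta_1^*\|^2\ge1/8$. At most $h/4$ terms of the middle sum exceed $16$, and at most $h/4$ indices have $\|\theta_i^*\|^2>4$. Hence
$$\mathcal G=\{i:\ 1/256\le\|\theta_i^*\|^2\le4\}$$
has at least $h/2$ elements. Choose $a$ so that $a^2Q(b^*)=d^2$, which gives $a\ge d/(2\sqrt h)$. Let $\pi_1$ be the point mass at this $\Theta$.

*The prior $\pi_0$.* Draw $b$ by rotating the $\theta_i^*$ independently, each by one of the $2\ell$ multiples of $\pi/\ell$ chosen uniformly. Then $Q(b)=Q(b^*)$.

For $i\in\mathcal G$, fix a vector among the $\pm e_j$ that is closest in angle to $\theta_i^*$. Rotate it along with $\theta_i^*$, and write the result as $\sigma_ie_{j(i)}$ with $\sigma_i=\pm1$. Its angle with $\theta_i$ is at most $\pi/(2\ell)$. Thus $\sigma_ie_{j(i)}'\theta_i\ge1/20$, and the denominator of row $(i,j(i))$ is at most $\pi^2+1\le11$.

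Let $b_{\mathcal G}$ be $b$ with all coordinates outside the blocks in $\mathcal G$ set to zero, so that $\|b_{\mathcal G}\|^2\ge h/512$. Put $\tau=\min\{a/20,\epsilon\sqrt{\log\ell}\}$. Under $\pi_0$, for each $i\in\mathcal G$, shift the mean of row $(i,j(i))$ by
$$-\tau\sigma_i\,b_{\mathcal G}/\|b_{\mathcal G}\|^2.$$
Each shift lowers $|\Theta_r'b|$ by $\tau$, and so lowers the criterion at $b$ by at least $\tau a/220$. The gap is therefore at least
$$h\tau a/440\ \ge\ c\min\{d^2,\epsilon d\sqrt L\}.$$

*The divergence.* Take two independent draws $b$ and $\tilde b$. They shift the same row of block $i$ exactly when $\tilde\theta_i=\pm\theta_i$. Let $A_i$ be this sign, with $A_i=0$ otherwise. For a shared row, $\sigma_i\tilde\sigma_i=A_i$ and $\Sigma_r^{-1}=h(I_p-\kappa ff')$, where $0<\kappa<1$ and $f$ is $f_{j(i)}$ placed in block $i$. The row contributes
$$\frac{\tau^2h}{\|b_{\mathcal G}\|^4}\Big\{A_i\,b_{\mathcal G}'\tilde b_{\mathcal G}-\kappa(f_{j(i)}'\theta_i)^2\Big\}$$
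to $\Xi$. Consequently
$$\Xi\le C\tau^2|AB|/h,\qquad A=\sum_{i\in\mathcal G}A_i,\qquad B=\sum_{i\in\mathcal G}\theta_i'\tilde\theta_i .$$

The terms of $B$ are independent, centred and bounded by $4$. So $|B|\le4h$, and Hoeffding's inequality gives $\mathbb P(|B|>4\sqrt{2hy})\le2e^{-y}$ for $y>0$.

The $A_i$ are independent and take each value $\pm1$ with probability $1/(2\ell)$. For $|t|\le\frac12\log\ell$,
$$\mathbb Ee^{tA}\le\exp\{h(\cosh t-1)/\ell\}\le\exp\{ht^2/(2\sqrt\ell)\}.$$
Chernoff's bound then gives
$$\mathbb P\big(|A|>\max\{\ell^{-1/4}\sqrt{2hy},\ 4y/\log\ell\}\big)\le2e^{-y}.$$

Combining these bounds and using $\log\ell\le2\ell^{1/4}$, we have $|AB|/h\le16y/\log\ell$ with probability at least $1-4e^{-y}$. So $\mathbb P(\Xi>C\epsilon^2y)\le4e^{-y}$ for all $y>0$. For small $\epsilon$ this gives $\mathbb Ee^\Xi\le1+C\epsilon^2$, which proves (iii). ∎

**Proof of Theorem 3.4(b), the lower bound in (c), and Corollary 3.5(b).** Suppose that a gap $\Delta$ is hidden with $\gamma=1/2$. Comparing any estimator $\hat\Delta$ with $x+\Delta/2$ gives a test of $\pi_0$ against $\pi_1$, whose two error probabilities sum to at least $1/2$. The maximal risk of $\hat\Delta$ is therefore at least $\Delta/8$. Moreover,
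$$\min\{d^2,\rho(d)\}\le\min\{d^2,\sqrt{km}\}+\min\{d^2,d\sqrt L\}.$$
Since $\Sigma=I$ is itself group-heteroskedastic, the larger of the gaps in Lemma B.1(ii) and (iii) proves Theorem 3.4(b). Using (i) in place of (iii) proves the lower bound in (c).

In Lemma B.1(ii), take $d^2=\sqrt{km}$. A level-$\alpha$ test rejects with probability at most $\alpha$ under $\pi_0$, and hence at most $\alpha+\gamma$ under $\pi_1$. Under $\pi_1$ we have $\delta^2\ge c_\gamma\sqrt{km}$, which proves Corollary 3.5(b). ∎

## C Proof for Section 4

**Proof of Theorem 4.1.** Put $\sigma=D^{3/2}$. The population criterion is
$$D^2\Big\{\frac{b_1^2}{b_1^2+\sigma^2b_2^2}+\frac{b_2^2}{b_1^2+b_2^2}\Big\}.$$
If $\sigma b_2^2\le b_1^2$, the first fraction is at least $1/(1+\sigma)$. Otherwise the second is. This proves the bound on $\delta^2$.

Write $R=[r_y\ \ r_x]$, where
$$r_y=(D+\xi_{11},\ \xi_{21},\ \xi_{31},\dots,\xi_{k1})',\qquad r_x=(\sigma\xi_{12},\ D+\xi_{22},\ \xi_{32},\dots,\xi_{k2})'$$
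and the $\xi_{ij}$ are independent standard normal. Hold the $\xi_{ij}$ fixed with $\xi_{12}\ne0$, and let $D\to\infty$.

Both estimators have the form $\hat\beta=r_x'r_y/(r_x'r_x-2\lambda)$. For 2SLS, $\lambda=0$. For LIML, $\lambda$ is the smallest root of $\det(R'R-\lambda\Sigma_{\bar V})=0$, so $0\le\lambda\le r_y'r_y=O(D^2)$. Since $r_x'r_y\sim D\sigma\xi_{12}$ and $r_x'r_x\sim\sigma^2\xi_{12}^2$, in both cases
$$\hat\beta\sim\frac D{\sigma\xi_{12}}\to0 .$$

The matrix $\Omega(\hat b)$ is diagonal. Its first entry is $1+\sigma^2\hat\beta^2\sim D^2/\xi_{12}^2$, and its other diagonal entries are $1+\hat\beta^2\to1$. Since $\sigma/D^2\to0$,
$$\Omega(\hat b)^{-1/2}r_y\to(|\xi_{12}|,\xi_{21},\xi_{31},\dots,\xi_{k1})',\qquad D^{-1}\Omega(\hat b)^{-1/2}r_x\to(0,1,0,\dots,0)'.$$

In (2.2) we may take $\hat a=(\kappa\hat\beta,1)'$, with $\kappa=0$ for $J$ and $\kappa=2$ for $KP$. Then $\hat b=(1+\kappa\hat\beta^2)(1,0)'-\hat\beta\hat a$. So $S$ equals $(1+\kappa\hat\beta^2)^2$ times the squared distance from $\Omega(\hat b)^{-1/2}r_y$ to the line spanned by $\Omega(\hat b)^{-1/2}R\hat a$. That line converges to the second coordinate axis. Hence, for both statistics,
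$$S\to\xi_{12}^2+\sum_{j=3}^k\xi_{j1}^2\quad\text{almost surely},$$
and the limit is distributed as $\chi^2(k-1)$. ∎
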